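\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\AD}{\mathit{AD}(1,n)}
\newcommand{\tv}[1]{\left\Vert#1\right\Vert_{\mathrm{TV}}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\y}{\mathsf{y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\setlist[enumerate]{label=\arabic*)}

\title{\bf Worst-case mixing rate and mixing time of the $\AD$ model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
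This paper is concerned with the speed of mixing of the subcritical affine diffusion $\AD$ on $\R_+\times\R^n$, whose exponential ergodicity was proved by Ben Alaya, Dahbi and Fathallah with unspecified constants. We first bound the $\beta$-mixing coefficient of the stationary process using only the dimension, the mean reversion rate $b$ of the Cox-Ingersoll-Ross component and the eigenvalues of the mean reversion matrix $\theta$. Then, for $\theta$ with real eigenvalues, the smallest being $\lambda$, we show that this bound is the worst case over the remaining drift parameters, up to a factor polynomial in the dimension and in time. For such $\theta$, the worst-case coefficient decays at the exponential rate $\min(b,\lambda/2)$, against $\min(b,\lambda)$ under Feller's condition. Finally, the supremum of the $\beta$-mixing times of the models with $\min(b,\lambda)\geq1$ is $(2+o(1))n$.
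\end{abstract}

\section{Introduction}
Affine diffusions form a class of Markov processes that includes both the square-root and the Ornstein-Uhlenbeck processes, see Duffie et al.\ \cite{DFS}. We work with the subclass $\AD$ of Ben Alaya, Dahbi and Fathallah \cite{BDF}, in which one Cox-Ingersoll-Ross (CIR) process $Y$ drives the mean and the volatility of an $n$-dimensional process $X$. The pair $Z=(Y,X)$ solves
\begin{equation}\label{model}
\begin{cases}
\mathrm{d}Y_t=(a-bY_t)\dd t+\rho_{11}\sqrt{Y_t}\dd B^1_t,\\
\mathrm{d}X_t=(m-\kappa Y_t-\theta X_t)\dd t+\sqrt{Y_t}\,[\rho_{J1}\ \rho_{JJ}]\dd B_t,
\end{cases}
\end{equation}
where $B$ is a standard Brownian motion in $\R^{n+1}$, $a>0$, $m,\kappa\in\R^n$, $\theta$ is a real $n\times n$ matrix and $\rho=\left(\begin{smallmatrix}\rho_{11}&0\\ \rho_{J1}&\rho_{JJ}\end{smallmatrix}\right)$ is lower triangular with a positive diagonal. The model is always assumed subcritical, meaning that $b>0$ and that the eigenvalues of $\theta$ have positive real parts. We write $P_t$ for its transition kernel, $\pi$ for its stationary law and $\nu=2a/\rho_{11}^2$. Feller's condition is $\nu\geq1$.

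Ergodicity underlies the asymptotic theory of drift estimators in such models, see \cite{BDF,BDF2}. For $n=1$, exponential ergodicity is due to Barczy et al.\ \cite{BDLP} and to Bolyog and Pap \cite{BP}. For general affine processes it was obtained in Wasserstein distance by Friesen et al.\ \cite{FJR}, and in total variation, under non-degeneracy assumptions, by Zhang and Glynn \cite{ZG} and Friesen et al.\ \cite{FJKR}. Coupling proofs were given by Li and Ma \cite{LM} in dimension one, and by Bao and Wang \cite{BW} and Chen and Li \cite{CL} for two-factor models.

Closest to our work, Ben Alaya, Dahbi and Fathallah proved in \cite[Theorem 4.1]{BDF}, for $\theta$ diagonalizable and positive definite, a weighted estimate which implies
\begin{equation}\label{source}
\tv{P_t(z,\cdot)-\pi}\leq C_1(1+V(z))e^{-\delta t},\qquad V(y,x)=y^2+r|x|^2 .
\end{equation}
The constants $C_1$ and $\delta$ come from the Foster-Lyapunov criterion and may depend on all the parameters. In order to ask how good they can be, independently of the coordinates and of the choice of $V$, we consider the $\beta$-mixing coefficient of the stationary process,
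\[
\beta(t)=\int\tv{P_t(z,\cdot)-\pi}\pi(\mathrm{d}z)=\tv{\Law(Z_0,Z_t)-\pi\otimes\pi}.
\]
Relation \eqref{source} gives $\beta(t)\leq C_1(1+\pi(V))e^{-\delta t}$. Hence a lower bound on $\beta$ limits every estimate of this type, whatever the weight.

On the quantitative side, precise rates are available for a fixed Gaussian Ornstein-Uhlenbeck process, see, e.g., Arnold et al.\ \cite{AEW}, and Barrera and Pardo \cite{BaP} proved a small-noise cut-off in the L\'evy-driven case. We know of no earlier total variation bound for \eqref{model} that is uniform in $(a,m,\kappa,\rho)$, even for $n=1$. Such a bound has to cover nearly degenerate noise, as well as a factor $Y$ that stays near zero most of the time.

We have two goals: to prove such a bound, and to construct models showing how far it can be improved. Let $\lambda_1,\ldots,\lambda_k$, $k\leq n$, be the roots of the minimal polynomial of $\theta$, counted with multiplicity, and put
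\[
\lambda=\min_j\re\lambda_j,\qquad\gamma=\min(b,\lambda),\qquad M(x)=\prod_{j=1}^k\frac{\re\lambda_j+x}{\re\lambda_j-x},\quad0\leq x<\lambda .
\]
If $\theta$ has $n$ distinct real eigenvalues, then $M(x)=\det(\theta+x\mathbf I_n)/\det(\theta-x\mathbf I_n)$. The answer is given by the two functions
\[
\Phi_1(t)=\inf_{0\leq\delta<\min(b,\lambda)}M(\delta)\,e^{-\delta t},\qquad
\Phi_2(t)=\inf_{0\leq\delta<\min(b,\lambda/2)}\sqrt{M(2\delta)}\,e^{-\delta t}.
\]

The second section sets out the notations, the decomposition of $Z$ into excursions and some inequalities for exponential sums. In the third section we prove that, with an absolute constant $C$, every subcritical model satisfies
\[
\beta(t)\leq(1+n+\gamma t)^C\min\left\{\Phi_2(t),\ (1+\nu^{-1})\Phi_1(t)\right\},
\]
see Theorem \ref{upper}. In the fourth section we suppose that $\theta$ has real eigenvalues, as in \cite{BDF}, and we prove, for fixed $b,\theta,m,\rho$, that
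\[
\sup_{a,\kappa}\beta(t)\geq(1+n+\gamma t)^{-C}\Phi_2(t),\qquad\text{and}\qquad\sup_{\kappa}\beta(t)\geq(1+n+\gamma t)^{-C}\Phi_1(t)\quad\text{if }\nu\geq1,
\]
see Theorem \ref{lower}. Thus, for such $\theta$, any rate $\delta<\min(b,\lambda)$ holds uniformly under Feller's condition, while no rate $\delta>\min(b,\lambda/2)$ holds uniformly without it. Heuristically, when $\nu$ is small and $\kappa$ dominates the noise of $X$, the typical fluctuation of $X$ is of order $\nu^2|\kappa|$. An excursion of $Y$ of unit size occurs at a rate of order $\nu$, and it remains visible in $X$ until $e^{-\lambda t}\approx\nu^2$.

The last section, again for real eigenvalues, identifies the best uniform constant at a rate $\delta<\min(b,\lambda/2)$ as $\sqrt{M(2\delta)}$ up to polynomial factors (Proposition \ref{constant}). It also locates the worst-case mixing time at $2\sum_j\lambda_j^{-1}$, with explicit error terms (Theorem \ref{time}). We do not optimize $C$. The classical results that we use are recalled in an appendix.

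Several ingredients are borrowed. The excursion decomposition is that of Pitman and Yor \cite{PY}. Coupling $Y$ first and $X$ afterwards follows \cite{BW,CL}, and we estimate the meeting time by the switching argument of Karlin and McGregor \cite{KM}. Our inequalities for exponential sums are variants of those of Borwein and Erd\'elyi \cite{BE,BE2}, and Blaschke products appear in a related extremal problem for matrices in Pt\'ak and Young \cite{PtY}. Lemma \ref{ellipses} combines an integration by parts of Malliavin type with the compression argument of Littlestone and Warmuth \cite{LW}; sharper estimates on random convex hulls are given in \cite{HLO}. We apply it through the Gaussian rotation familiar from Maurey and Pisier \cite{Pi}.

\section{Preliminary}
We first collect the notations. We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, and $\tv{\mu-\mu'}=\sup_A|\mu(A)-\mu'(A)|$. For a function $f$, the norms $\|f\|_2$ and $\|f\|_\infty$ are taken on $\R_+$, and $\hat f(z)=\int_0^\infty e^{-zr}f(r)\dd r$. Norms of random variables are denoted by $\|\cdot\|_{L^p}$. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line. Given $t\geq0$, we put
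\[
N=1+n+\gamma t,
\]
and $x\lesssim y$ means $x\leq N^Cy$. Since $\log M$ is convex, increasing and zero at the origin, we have $e^{-\gamma t}\leq\Phi_1(t)\leq\Phi_2(t)\leq1$.

Secondly, we put the model in a normal form. The coefficient $\beta$ is invariant under invertible affine changes of the state. As in \cite[Lemma 3.1]{BDF}, replacing $X$ by $X-Y\rho_{J1}/\rho_{11}$ removes $\rho_{J1}$ and only translates $m$ and $\kappa$. A translation of $X$ then removes $m$. After rescaling time and $Y$ and changing the sign of $\kappa$, we obtain
\begin{equation}\label{normal}
\begin{cases}
\mathrm{d}Y_t=(a-bY_t)\dd t+2\sqrt{Y_t}\dd B^1_t,\\
\mathrm{d}X_t=(\kappa Y_t-\theta X_t)\dd t+\sqrt{Y_t}\,R\dd W_t,
\end{cases}
\qquad\gamma=b\wedge\lambda=1,\quad a=2\nu,
\end{equation}
where $R$ is invertible and $W$ is a Brownian motion in $\R^n$ independent of $B^1$. Our statements are invariant under these operations, so all the proofs are written for \eqref{normal}. If the original $b,\theta,m,\rho$ are fixed, then $R$ is fixed and the new $a$ and $\kappa$ are still free. In the stationary version, indexed by $\R$, the variable $Y_t$ is gamma distributed with shape $a/2$ and scale $2/b$, and
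\[
X_t=\int_{-\infty}^te^{-(t-r)\theta}\big(\kappa Y_r\dd r+\sqrt{Y_r}\,R\dd W_r\big).
\]

Thirdly, we describe the excursions. For $0\leq r\leq r'\leq L$, let
\[
q(L)=\frac{b^2}{8\sinh^2(bL/2)},\qquad c_L(r,r')=\frac{2\sinh(br/2)\sinh(b(L-r')/2)}{b\sinh(bL/2)} .
\]
Consider a Poisson point process of birth times $\sigma\in\R$ and lifetimes $L>0$ with intensity $a\,q(L)\dd\sigma\dd L$. Each point carries an independent process $\xi=(\xi^1,\ldots,\xi^4)$ on $[0,L]$, whose components are independent centred Gaussian processes with covariance $c_L$. The associated excursion equals $|\xi_{r-\sigma}|^2$ for $r\in[\sigma,\sigma+L]$ and vanishes elsewhere. By Theorem \ref{PY} of the appendix and the comment following it, the sum of all the excursions is the stationary process $Y$. The process started from $y$ is the sum of the excursions born after time $0$ and of an independent CIR process with $a=0$ started from $y$.

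The inequalities $ve^v/(1+2v)\leq\sinh v\leq ve^v$ give
\begin{equation}\label{q}
\frac{e^{-bL}}{2L^2}\leq q(L)\leq\frac{(1+bL)^2e^{-bL}}{2L^2}.
\end{equation}
Moreover $c_L(r,r)=\frac2b\big(\coth\frac{br}2+\coth\frac{b(L-r)}2\big)^{-1}$, so that, with $\bar r=r\wedge(L-r)$,
\begin{equation}\label{c}
\tfrac13(\bar r\wedge b^{-1})\leq c_L(r,r)\leq\tfrac2b\tanh(b\bar r/2)\leq\bar r .
\end{equation}

Given $Y$, the process $X$ is Gaussian, with a mean and a covariance that are linear in $Y$. We can therefore realize $X$ as a sum of contributions, one for each excursion, by attaching four more independent Brownian motions $W^1,\ldots,W^4$ in $\R^n$ to each point. The series converges in $L^2$. We call $s=t-\sigma-L$ the \emph{age} of the excursion at time $t$. If $s\geq0$, its contribution to $Z_t$ is $(0,e^{-s\theta}\zeta)$. Since the law of $\xi$ is invariant under time reversal, $\zeta$ has, given $L$, the law of
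\begin{equation}\label{zeta}
\zeta_L=\int_0^Le^{-r\theta}\Big(\kappa|\xi_r|^2\dd r+R\sum_{i=1}^4\xi^i_r\dd W^i_r\Big),
\end{equation}
which is a quadratic form in the Gaussian process $(\xi,W^1,\ldots,W^4)$.

Finally, let $\mathcal E$ be the space of real solutions of $\prod_{j}(\frac{\mathrm d}{\mathrm dr}+\lambda_j)f=0$. It has dimension $k$, it is invariant under translations, and it contains all the functions $r\mapsto u^\T e^{-r\theta}v$. We put
\[
\Lambda(r)=\sup\{|f(r)|:f\in\mathcal E,\ \|f\|_\infty\leq1\}\quad\text{for }r\geq0,\qquad\Lambda(r)=1\quad\text{for }r<0 .
\]

\begin{proposition}\label{sums}
Suppose that $\lambda\geq1$, and let $F$ be a vector-valued function with components in $\mathcal E$.
\begin{enumerate}
\item For $y\in\R$ and $\eta>0$, the set $A=\{r:|r-y|\leq\eta,\ |F(r)|\geq|F(y)|/k\}$ satisfies $|A|\geq\eta/k^2$. In particular, $|F(y)|^2\leq k^4\eta^{-1}\int_{y-\eta}^{y+\eta}|F|^2$.
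\item The function $\Lambda$ is non-increasing, and $|F(s+r)|\leq\Lambda(r)\sup_{[s,\infty)}|F|$ for $s\in\R$ and $r\geq0$.
\item For $r\in\R$ and $0\leq x<\lambda$, we have $\Lambda(r)\leq3k^3M(x)e^{-x(r-1)}$.
\item For $s\geq0$ and $p\geq1/2$, we have $\int_s^\infty\Lambda^p\leq Ck\,\Lambda(s)^p$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Let $0<\tau\leq\eta/k$. The Cayley-Hamilton theorem for the translation by $\tau$ on $\mathcal E$ gives a non-trivial relation $\sum_{j=0}^kc_jF(\cdot+j\tau)=0$. Choose $i$ with $|c_i|$ maximal and evaluate at $y-i\tau$. This gives $|F(y)|\leq\sum_{j\neq i}|F(y+(j-i)\tau)|$, so that $y+j\tau\in A$ for some $j$ with $1\leq|j|\leq k$. As this holds for every $\tau$, we get $\eta/k\leq\sum_{j=1}^k|A|/j\leq k|A|$.

2) The inequality follows by applying the definition of $\Lambda$ to the functions $u^\T F(s+\cdot)$. Translation invariance also shows that $\Lambda$ is non-increasing and that $\Lambda(s+r)\leq\Lambda(s)\Lambda(r)$ for $r,s\geq0$.

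3) For $f\in\mathcal E$, we have $\hat f(z)=P(z)/\prod_j(z+\lambda_j)$ with $\deg P<k$. The function $g(z)=P(z)/\prod_j(z-\bar\lambda_j)$ belongs to the Hardy space $H^2$ of the left half-plane. Hence its $L^2$ norm on the line $\re z=-x$ is at most its norm on the imaginary axis, where $|g|=|\hat f|$. On the line $\re z=-x$ we have $|\hat f|\leq M(x)|g|$, and Plancherel's theorem gives
\[
\|e^{x\,\cdot}f\|_2\leq M(x)\|f\|_2 .
\]
Since $M(1/2)\leq3^k$, we deduce that $\int_{3k}^\infty f^2\leq(9e^{-3})^k\|f\|_2^2\leq\frac12\|f\|_2^2$, and so $\|f\|_2^2\leq6k\|f\|_\infty^2$. For $r\geq1$, assertion 1) with $\eta=1$ now yields $f(r)^2\leq6k^5M(x)^2e^{-2x(r-1)}\|f\|_\infty^2$. For $r<1$, the claim follows from $\Lambda\leq1$.

4) Taking $x=1/2$ in 3), we get $\Lambda(r)\leq1\wedge e^{Ck-r/2}$, whence $\int_0^\infty\Lambda^p\leq\int_0^\infty\Lambda^{1/2}\leq Ck$. We conclude by submultiplicativity.
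\end{proof}

With these tools we can now bound $\beta$ without any reference to $a$, $m$, $\kappa$ or $\rho$.

\section{Upper bound}
The following theorem needs neither Feller's condition nor a quantitative ellipticity assumption, and $\theta$ may have complex eigenvalues and Jordan blocks.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that every subcritical $\AD$ model \eqref{model} satisfies, for all $t\geq0$,
\[
\beta(t)\leq(1+n+\gamma t)^C\min\left\{\Phi_2(t),\ (1+\nu^{-1})\Phi_1(t)\right\}.
\]
\end{theorem}

The proof shows that the short recent excursions hide the contribution of the old ones. It rests on two lemmas. The first is a smoothing estimate for sums of points chosen on random ellipses.

\begin{lemma}\label{ellipses}
Let $K>n$, let $(p_j,v_j,w_j)_{1\leq j\leq K}$ be independent and identically distributed in $(\R^n)^3$, and let $\phi_1,\ldots,\phi_K$ be independent uniform angles, independent of these vectors. Put
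\[
S=\sum_{j=1}^K(p_j+v_j\cos\phi_j+w_j\sin\phi_j),\qquad d_j=-v_j\sin\phi_j+w_j\cos\phi_j .
\]
Let $z\in\R^n$ satisfy $\PP(u^\T d_1\geq u^\T z)\geq\alpha$ for all $u\in\R^n$. Then, for all $\eta>0$,
\[
\tv{\Law(S+\eta z)-\Law(S)}\leq2K\eta+K^{n+1}(1-\alpha)^{K-n-1}.
\]
\end{lemma}

The second lemma compares excursions of different lifetimes. Given $\ell>0$, let $\chi(r)=\ell^{-2}((\ell-|r|)\vee0)$. For $u\in\R^n$, we put
\[
f(r)=u^\T e^{-r\theta}\kappa,\qquad F(r)=-u^\T e^{-r\theta}\theta^{-1}\kappa,\qquad g(r)=R^\T e^{-r\theta^\T}u,
\]
\[
f_0=f*\chi,\qquad f_1=F-F*\chi,\qquad H_u=(\ell f_0,\ f_1,\ g).
\]
Then $F'=f=f_0+f_1'$. The function $H_u$ is linear in $u$ and has its components in $\mathcal E$. Replacing $u$ by $e^{-s\theta^\T}u$ replaces $H_u$ by $H_u(s+\cdot)$.

\begin{lemma}\label{variance}
Suppose that $b\ell\leq1$. For all $u\in\R^n$ and $s\geq0$,
\begin{align}
\E\big(u^\T e^{-s\theta}\zeta_L\big)^2&\leq CL\Big(1+\frac{L^2}{\ell^2}\Big)\int_s^{s+L}|H_u|^2,&&L>0,\label{varup}\\
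\Var\big(u^\T e^{-s\theta}\zeta_L\big)&\geq c\,\ell\int_{s+2\ell}^{s+3\ell}|H_u|^2,&&5\ell\leq L\leq6\ell.\label{varlow}
\end{align}
\end{lemma}

Both lemmas are proved after the theorem.

\begin{proof}[Proof of Theorem \ref{upper}]
We fix $t$ and proceed in four steps.

\textbf{Step 1}: choice of a scale and of a norm. Let $C_0\geq7$ be an absolute constant, chosen in Step 2, and put
\[
K=\lceil C_0N^4\rceil,\qquad\omega=(ab)\vee1,\qquad\ell=\frac a{\omega K}.
\]
Then $\ell\leq b\ell\leq1/K<1/6$. Since $R$ is invertible, $\|u\|_\circ=\ell\sqrt\omega\,\sup_{r\geq2}|H_u(r)|$ is a norm on $\R^n$. Let $\|h\|_*=\sup\{u^\T h:\|u\|_\circ\leq1\}$ be its dual norm. By Proposition \ref{sums},
\begin{equation}\label{H}
|H_u(r)|\leq\frac{\Lambda(r-2)}{\ell\sqrt\omega},\qquad r\geq2,\quad\|u\|_\circ=1 .
\end{equation}
By Auerbach's lemma, there are $u_1,\ldots,u_n$ with $\|u_i\|_\circ=1$ such that $\|h\|_*\leq\sum_i|u_i^\T h|$ for all $h$. Hence an $L^p$ bound on $u^\T h$, valid whenever $\|u\|_\circ=1$, passes to $\|h\|_*$ at the cost of a factor $n$.

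The rates $\delta$ in the definitions of $\Phi_1$ and $\Phi_2$ are less than $\gamma=1$. Thus the third assertion of Proposition \ref{sums}, with $x=\delta$ and with $x=2\delta$, gives
\begin{equation}\label{star}
e^{-r}\Lambda(t-r-5)\lesssim\Phi_1(t),\qquad e^{-r}\Lambda(t-r-5)^{1/2}\lesssim\Phi_2(t),\qquad r\geq0 .
\end{equation}

\textbf{Step 2}: smoothing. Let $T\leq t$ satisfy $\Lambda(T-4)<1$, so that $T>4$. Let $S_T$ be the sum of the contributions to $X_T$ of the excursions whose lifetime is in $[5\ell,6\ell]$ and whose age at time $T$ is in $[0,T-1]$. All of them are born after time $0$. We prove that
\begin{equation}\label{smooth}
\tv{\Law(S_T+h)-\Law(S_T)}\lesssim(1\wedge\|h\|_*)+e^{-t},\qquad h\in\R^n.
\end{equation}

Give each of these excursions one of $K$ colours, independently and uniformly. Then $S_T$ is a sum of $K$ independent and identically distributed vectors, one for each colour. Fix a colour and condition on the $\sigma$-algebra $\mathcal G$ generated by its ages and lifetimes. By \eqref{zeta}, its vector has the law of $Q(\Xi)=Q(\Xi,\Xi)$, where $Q$ is symmetric and bilinear and $\Xi$ is a centred Gaussian process. Let $\Xi'$ be a conditionally independent copy of $\Xi$, and let $\Xi_\phi=\Xi\cos\frac\phi2+\Xi'\sin\frac\phi2$. For each $\phi$, the pair $(\Xi_\phi,\Xi_{\phi+\pi})$ has the law of $(\Xi,\Xi')$, and
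\[
Q(\Xi_\phi)=p+v\cos\phi+w\sin\phi,
\]
with $p=\frac12(Q(\Xi)+Q(\Xi'))$, $v=\frac12(Q(\Xi)-Q(\Xi'))$ and $w=Q(\Xi,\Xi')$. Thus $S_T$ has the law of a sum $S$ as in Lemma \ref{ellipses}. Moreover,
\[
-v\sin\phi+w\cos\phi=\tfrac12\big(Q(\Xi_{\phi+\pi/2})-Q(\Xi_{\phi-\pi/2})\big).
\]
Therefore, given $\mathcal G$, the variable $u^\T d_1$ has the law of a symmetric element of the second Wiener chaos, with variance $\frac12\Var(u^\T Q(\Xi)\mid\mathcal G)$. By the equivalence of moments and the Paley-Zygmund inequality, it is at least half of its conditional standard deviation with conditional probability at least $c$.

We now bound this variance from below when $\|u\|_\circ=1$. Since $\Lambda(T-4)<1$, relation \eqref{H} shows that the supremum defining $\|u\|_\circ$ is attained in $[2,T-2]$. Proposition \ref{sums} then provides a set $A\subset[1,T-1]$, with $|A|\geq n^{-2}$, on which $|H_u|\geq(n\ell\sqrt\omega)^{-1}$. If $s_i$ are the ages of the excursions of our colour, \eqref{varlow} gives
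\[
\Var(u^\T Q(\Xi)\mid\mathcal G)\geq\frac{c\,\Sigma}{n^2\omega},\qquad\Sigma=\sum_i\frac{|A\cap[s_i+2\ell,s_i+3\ell]|}\ell .
\]
By \eqref{q}, the $s_i$ form a Poisson process on $[0,T-1]$ of rate $\frac aK\int_{5\ell}^{6\ell}q\geq c\,\omega$. Hence $\E\Sigma\geq c\,\omega|A|\geq c\,\omega/n^2$. Also $\Var\Sigma\leq\E\Sigma$, because the terms of $\Sigma$ lie in $[0,1]$. The Paley-Zygmund inequality gives $\PP(\Sigma\geq\frac12\E\Sigma)\geq c/n^2$. Consequently, there is an absolute constant $c_1$, independent of $C_0$, such that
\[
\PP\big(u^\T d_1\geq c_1n^{-2}\|u\|_\circ\big)\geq c_1n^{-2},\qquad u\in\R^n .
\]
For $h\neq0$, Lemma \ref{ellipses} therefore applies with $\alpha=c_1n^{-2}$, $z=\alpha h/\|h\|_*$ and $\eta=\|h\|_*/\alpha$. We have
\[
\alpha(K-n-1)\geq c_1(C_0-1)N^2,\qquad(n+1)\log K+t\leq(\log(2C_0)+5)N^2 .
\]
So, for $C_0$ large enough, the last term in the lemma is at most $e^{-t}$. This proves \eqref{smooth}.

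\textbf{Step 3}: the case $ab<1$. Here $a<1$, $\omega=1$ and $a/\ell=K$. If $\Lambda(t-4)=1$, the theorem follows from \eqref{star} and $\beta\leq1$. We thus suppose that $\Lambda(t-4)<1$.

Call an excursion old if it is born before time $0$, that is, if its age at time $t$ satisfies $s\geq t-L$. The old excursions determine $Z_0$. The contribution $Z_t^+$ of the others to $Z_t$ is independent of them, and it is the sum of $(0,S_t)$ and of an independent vector. We divide the old excursions into three groups.

Those with $s<2$ have $L>t-2$. By \eqref{q}, their expected number is
\[
a\int_{t-2}^\infty(L-t+2)q(L)\dd L\leq Ce^{-b(t-2)}\leq Ce^{-t}.
\]
Those with $s\geq2$ and $L\leq\ell$ have $s\geq t-1$. Let $X^-$ be their total contribution to $X_t$. For $\|u\|_\circ=1$, relations \eqref{q}, \eqref{varup} and \eqref{H} give
\[
\Var(u^\T X^-)\leq Ca\int_0^\ell L^2q(L)\dd L\int_{t-1}^\infty|H_u|^2\leq CKn\,\Lambda(t-3)^2 .
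\]
Hence $\E\|X^--\E X^-\|_*\lesssim\Phi_1(t)$. For those with $s\geq2$ and $L>\ell$, relations \eqref{varup} and \eqref{H} give
\[
\E\|e^{-s\theta}\zeta_L\|_*\leq Cn(L/\ell)^2\Lambda(s-2).
\]

For any probability measure $\mu$, the triangle inequality gives $\beta(t)\leq2\tv{\Law(Z_0,Z_t)-\pi\otimes\mu}$. We take $\mu=\Law(Z_t^++(0,\E X^-))$ and condition on the old excursions. On the event that the first group is empty, they shift only the $X$ coordinate, and \eqref{smooth} applies. Since $x\mapsto1\wedge x$ is subadditive and concave, we obtain
\[
\beta(t)\lesssim\Phi_1(t)+J,\qquad J=a\int_\ell^\infty q(L)\int_{2\vee(t-L)}^\infty\Big(1\wedge\frac{L^2\Lambda(s-2)}{\ell^2}\Big)\dd s\dd L .
\]
By \eqref{q} and the substitution $v=bL\geq L$,
\begin{equation}\label{int}
\int_0^\infty L^2q(L)e^{L\wedge t}\dd L\leq\int_0^\infty(1+v)^2e^{-v+v\wedge t}\dd v\lesssim1 .
\end{equation}
Dropping the minimum in $J$ and using Proposition \ref{sums}, \eqref{star} with $r=L\wedge t$, and \eqref{int}, we get
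\[
J\leq\frac{Cna}{\ell^2}\int_0^\infty L^2q(L)\Lambda(t-L-2)\dd L\lesssim\frac{\Phi_1(t)}a .
\]
For the bound by $\Phi_2$, we split $J$ at $L=1$. For $L\leq1$, we use $q(L)\leq CL^{-2}$ and the identity
\begin{equation}\label{half}
\int_0^\infty(1\wedge vL^2)\,L^{-2}\dd L=2\sqrt v,\qquad v\geq0.
\end{equation}
For $L>1$, we use $1\wedge x\leq\sqrt x$ and $L\leq L^2$. This gives
\[
J\leq CK\int_{t-1}^\infty\Lambda(s-2)^{1/2}\dd s+CKn\int_1^\infty L^2q(L)\Lambda(t-L-2)^{1/2}\dd L\lesssim\Phi_2(t),
\]
which settles this case.

\textbf{Step 4}: the case $ab\geq1$. Here $b\ell=1/K$ and $(\ell\sqrt\omega)^{-1}=K\sqrt{b/a}$. Let $Z$ and $Z'$ be independent stationary solutions, with joint filtration $(\mathcal F_r)$, and let $\tau=\inf\{r\geq0:Y_r=Y_r'\}$. The pair $(Y,Y')$ is exchangeable after $\tau$, so that
\begin{equation}\label{meet}
\PP(\tau>r)=\E\big[\operatorname{sgn}(Y_0-Y_0')\operatorname{sgn}(Y_r-Y_r')\big]\leq e^{-br}.
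\end{equation}
The inequality holds because $\operatorname{sgn}(y-y')$ is centred with norm one, and the semigroup of $(Y,Y')$ is self-adjoint with spectral gap $b$.

By convexity, $\beta(t)\leq\E\tv{P_t(Z_0,\cdot)-P_t(Z_0',\cdot)}$. The strong Markov property then gives
\[
\beta(t)\leq e^{-t}+\sum_{0\leq j\leq t}\beta_j,\qquad\beta_j=\E\big[\mathbf 1_{A_j}\tv{P_{t-\tau}(Z_\tau,\cdot)-P_{t-\tau}(Z_\tau',\cdot)}\big],
\]
where $A_j=\{j\leq\tau<j+1,\ \tau\leq t\}$. Put $\Lambda_j=\Lambda(t-j-5)$. If $\Lambda_j=1$, then $\beta_j\leq e^{-j}\Lambda_j\lesssim\Phi_1(t)$ by \eqref{meet} and \eqref{star}.

Suppose now that $\Lambda_j<1$, and let $s=t-j-1>4$. The measure $P_T((y,x),\cdot)$ is the law of $(0,e^{-T\theta}x+S_T)$ plus an independent vector whose law does not depend on $x$. On $A_j$ we may thus apply \eqref{smooth} with $T=t-\tau$ and $h=e^{-T\theta}(X_\tau-X_\tau')$. Since $Y_\tau=Y_\tau'$, we have $h=\E(D_j\mid\mathcal F_\tau)$ on $A_j$, where $D_j=e^{-s\theta}(X_{j+1}-X_{j+1}')$. Jensen's inequality yields
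\begin{equation}\label{betaj}
\beta_j\lesssim e^{-t}+\min\big\{\PP(A_j),\ \E[\mathbf 1_{A_j}\|D_j\|_*]\big\}.
\end{equation}

Let $\|u\|_\circ=1$. Solving the linear equation satisfied by $Y-Y'$, we write $u^\T D_j$ as a stochastic integral over $(-\infty,j+1]$ whose quadratic variation is
\[
\int_0^\infty\big(4G(r)^2+|g(s+r)|^2\big)(Y+Y')_{j+1-r}\dd r,\qquad G(r)=\int_0^re^{-b(r-v)}f(s+v)\dd v .
\]
An integration by parts gives
\[
G(r)=f_1(s+r)-e^{-br}f_1(s)+\int_0^re^{-b(r-v)}(f_0-bf_1)(s+v)\dd v .
\]
Using Young's inequality, $b^{-1}=K\ell$, \eqref{H} and Proposition \ref{sums}, we get
\[
\|G\|_2+\|g(s+\cdot)\|_2\leq CK\big(|H_u(s)|+\|H_u(s+\cdot)\|_2\big)\lesssim\sqrt{b/a}\ \Lambda_j .
\]
The variable $Y_r+Y_r'$ is gamma distributed with shape $a$ and scale $2/b$. For an even integer $p$, its $L^{p/2}$ norm is therefore at most $2(a+p-2)/b$. The inequalities of Burkholder-Davis-Gundy and Minkowski give
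\begin{equation}\label{Lp}
\big\|\,\|D_j\|_*\big\|_{L^p}\lesssim p\Big(1+\frac{p-2}a\Big)^{1/2}\Lambda_j .
\end{equation}
Choose $p\in[N,N+2]$. Then $\PP(A_j)^{1-1/p}\leq e^{1-j}$, and H\"older's inequality with \eqref{betaj}, \eqref{Lp} and \eqref{star} gives $\beta_j\lesssim(1+a^{-1})\Phi_1(t)$.

If $a\geq1/2$, this also gives $\beta_j\lesssim\Phi_2(t)$. If $a<1/2$, then $b>2$ and $\PP(A_j)\leq e^{-2j}$. We bound the minimum in \eqref{betaj} by the geometric mean and use \eqref{Lp} with $p=2$, which yields $\beta_j\lesssim e^{-t}+e^{-j}\Lambda_j^{1/2}\lesssim\Phi_2(t)$. There are at most $N$ values of $j$, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ellipses}]
Let $A$ be the event that $z$ belongs to the convex hull of $d_1,\ldots,d_K$. Outside $A$, let $y$ be the point of this hull nearest to $z$, and let $u=z-y$. Then $u^\T d_j<u^\T z$ for all $j$. By Carath\'eodory's theorem, $y$ is also the point nearest to $z$ in the hull of some $n+1$ of the $d_j$. For a fixed set of $n+1$ indices, the vector $u$ so defined is independent of the other $K-n-1$ points. Hence
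\[
\PP(A^c)\leq K^{n+1}(1-\alpha)^{K-n-1}.
\]

For $\epsilon>0$, put
\[
\Gamma=\epsilon\mathbf I_n+\sum_jd_jd_j^\T,\qquad U_j=d_j^\T\Gamma^{-1}z,\qquad\psi=\mathbf 1\{z^\T\Gamma^{-1}z\leq1\}.
\]
Since $d_j^\T\Gamma^{-1}d_j\leq1$ for all $j$, we have $\psi=1$ on $A$ by convexity. When $\psi=1$, we have $|U_j|\leq1$ and $|z-\sum_jU_jd_j|=|\epsilon\Gamma^{-1}z|\leq\sqrt\epsilon$.

We now let only $\phi_j$ vary. The matrix $\Gamma_j=\Gamma-d_jd_j^\T$ does not depend on $\phi_j$, and
\[
U_j=\frac{d_j^\T\Gamma_j^{-1}z}{1+d_j^\T\Gamma_j^{-1}d_j},\qquad z^\T\Gamma^{-1}z=z^\T\Gamma_j^{-1}z-\frac{(d_j^\T\Gamma_j^{-1}z)^2}{1+d_j^\T\Gamma_j^{-1}d_j}.
\]
Both are ratios of trigonometric polynomials in $\phi_j$ of degree at most two. So each of them is constant or takes every value at most four times on the circle. It follows that $\int\psi\,|\partial U_j/\partial\phi_j|\dd\phi_j\leq8$ and that $\psi$ has at most four jumps.

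Let $\varphi:\R^n\to[0,1]$ be smooth with a bounded gradient, and let $r\in\R$. Since $d_j^\T\nabla\varphi(S+rz)$ is the derivative of $\varphi(S+rz)$ with respect to $\phi_j$, an integration by parts on the circle gives
\[
\big|\E[\psi U_j\,d_j^\T\nabla\varphi(S+rz)]\big|\leq\frac{8+4}{2\pi}\leq2 .
\]
Summing over $j$ and integrating over $r\in[0,\eta]$, we obtain
\[
|\E\varphi(S+\eta z)-\E\varphi(S)|\leq\PP(A^c)+\eta\big(2K+\sqrt\epsilon\,\sup|\nabla\varphi|\big).
\]
It remains to let $\epsilon\to0$ and to take the supremum over $\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{variance}]
Replacing $u$ by $e^{-s\theta^\T}u$, we may take $s=0$. Put $\y_r=|\xi_r|^2$. By \eqref{zeta}, $u^\T\zeta_L$ is the sum of $\int_0^Lf\y\dd r$ and of a term which is centred given $\xi$ and has second moment $4\int_0^L|g(r)|^2c_L(r,r)\dd r$. By \eqref{c}, this term accounts for the component $g$ of $H_u$ in both inequalities. It remains to study $\int_0^Lf\y\dd r$.

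Let $\psi(r)=\sinh^2(b(L-r)/2)$. The components of $\xi$ are Ornstein-Uhlenbeck bridges, with drift $\frac{\psi'}{2\psi}\xi^i$ and unit diffusion coefficient. Hence, for some Brownian motion $\tilde B$,
\[
\mathrm d\y_r=\Big(4+\frac{\psi'(r)}{\psi(r)}\y_r\Big)\dd r+2\sqrt{\y_r}\dd\tilde B_r,\qquad\frac{\psi'(r)}{\psi(r)}=-b\coth\frac{b(L-r)}2,\qquad\y_0=\y_L=0 .
\]
Since $\|\y_r\|_{L^2}\leq5c_L(r,r)$, relation \eqref{c} shows that $\|\y_r\|_{L^2}\leq CL$ and that the drift is bounded in $L^2$ by an absolute constant. Therefore
\[
\E\Big(\int_0^Lf_0\y\dd r\Big)^2\leq CL^3\int_0^Lf_0^2,\qquad\E\Big(\int_0^Lf_1'\y\dd r\Big)^2=\E\Big(\int_0^Lf_1\dd\y\Big)^2\leq CL\int_0^Lf_1^2,
\]
and \eqref{varup} follows.

For \eqref{varlow}, let $G(r)=\psi(r)^{-1}\int_r^Lf\psi$. This function is bounded and satisfies $G'+G\psi'/\psi=-f$. It\^o's formula for $G\y$ gives
\[
\int_0^Lf\y\dd r=4\int_0^LG\dd r+2\int_0^LG\sqrt\y\dd\tilde B .
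\]
By \eqref{c}, the variance of this integral is at least $c\,\ell\int_\ell^{4\ell}G^2$. On $[\ell,4\ell]$ we have $|\psi'/\psi|\leq3/\ell$, and $F$ differs by a constant from $\tilde F(r)=-G(r)-\int_\ell^rG\psi'/\psi$. Hence $\int_\ell^{4\ell}\tilde F^2\leq C\int_\ell^{4\ell}G^2$. On $[2\ell,3\ell]$ we have $f_1=\tilde F-\tilde F*\chi$ and $\ell f_0=\tilde F*(\ell\chi')$, with $\int\chi=1$ and $\int|\ell\chi'|=2$. Young's inequality gives
\[
\int_{2\ell}^{3\ell}(f_1^2+\ell^2f_0^2)\leq8\int_\ell^{4\ell}\tilde F^2,
\]
which proves \eqref{varlow}.
\end{proof}

In the next section we construct models that nearly attain the two bounds of Theorem \ref{upper}.

\section{Lower bounds}
In the estimation problem of \cite{BDF}, the matrix $\rho$ is known and the drift is not. Accordingly, our examples keep $\rho$ fixed and vary only $a$ and $\kappa$. They depend on $t$.

\begin{theorem}\label{lower}
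Consider the $\AD$ model \eqref{model} with fixed $b>0$, $m$, $\rho$ and $\theta$, where $\theta$ has real positive eigenvalues. There is an absolute constant $C$ such that the following assertions hold for all $t\geq0$.
\begin{enumerate}
\item For every $a\geq\rho_{11}^2/2$,
\[
\sup_{\kappa\in\R^n}\beta(t)\geq(1+n+\gamma t)^{-C}\,\Phi_1(t).
\]
\item If $a$ is also allowed to vary, then
\[
\sup_{a>0,\ \kappa\in\R^n}\beta(t)\geq(1+n+\gamma t)^{-C}\,\Phi_2(t).
\]
\end{enumerate}
\end{theorem}

We need a converse to the third assertion of Proposition \ref{sums}. Its proof is given after that of the theorem.

\begin{lemma}\label{cheb}
Suppose that the $\lambda_j$ are real and that $\lambda\geq1$. Let $s\geq0$.
\begin{enumerate}
\item There is $f\in\mathcal E$ such that $\|f\|_\infty\leq1$ and $f(s+r)\geq\Lambda(s)e^{-\lambda r}$ for all $r\geq0$.
\item We have $\inf_{0\leq x<\lambda}M(x)e^{-xs}\leq Ck^2(1+\lambda s)\Lambda(s)$.
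\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose a vector $\kappa_0$ whose minimal polynomial with respect to $\theta$ is that of $\theta$. The functions $u^\T e^{-r\theta}\kappa_0$ then fill $\mathcal E$. Take $\kappa=\kappa_0/\epsilon$ in \eqref{normal}. As $\epsilon\to0$, the vector $(Y_t,\epsilon X_t)$ converges almost surely to
\[
Z^0_t=\Big(Y_t,\ \int_0^\infty e^{-r\theta}\kappa_0Y_{t-r}\dd r\Big).
\]
The total variation distance is lower semicontinuous under weak convergence. Hence $\sup_\kappa\beta(t)\geq\beta^0(t)$, where $\beta^0$ is the mixing coefficient of $Z^0$. Note that $Z^0_t$ determines $Y_t$ and all the integrals $\int_0^\infty f(r)Y_{t-r}\dd r$ with $f\in\mathcal E$.

\medskip
1) Let $\mathcal E^+$, $\Lambda^+$ and $M^+$ be associated with the $k+1$ roots $b,\lambda_1,\ldots,\lambda_k$, the smallest of which is $1$. If $F\in\mathcal E^+$, then $F'+bF\in\mathcal E$. Hence
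\[
I_t(F):=2\int_{-\infty}^tF(t-r)\sqrt{Y_r}\dd B^1_r=F(0)Y_t+\int_0^\infty(F'+bF)(r)Y_{t-r}\dd r-a\int_0^\infty F
\]
is a function of $Z_t^0$. Let $U$ and $V$ be the variables $I_0(F(t+\cdot))$ and $I_t(F)$, normalized to have variance one. By It\^o's isometry,
\begin{equation}\label{corr}
\E(UV)=\|F(t+\cdot)\|_2/\|F\|_2 .
\end{equation}
Take for $F$ the function of Lemma \ref{cheb}, applied to $\mathcal E^+$ with $s=t$. Then $\|F(t+\cdot)\|_2\geq\Lambda^+(t)/\sqrt2$, and $\|F\|_2^2\leq Cn$ by Proposition \ref{sums}. Since $M^+\geq M$, the second assertion of the lemma gives $\Phi_1(t)\lesssim\E(UV)$.

As $\nu\geq1$, we have $\|Y_0\|_{L^p}\leq p\,\E Y_0$ for every integer $p\geq1$. The Burkholder-Davis-Gundy inequality then bounds the $L^{2p}$ norms of $U$ and $V$ by $Cp^{3/2}$. We now argue as for Davydov's covariance inequality. Let $\mu$ be the law of $(U,V)$ and $\mu'$ the product of its marginals. The measure $|\mu-\mu'|$ is dominated by $\mu+\mu'$ and has mass at most $2\beta^0(t)$. H\"older's inequality gives
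\[
\E(UV)\leq\int|uv|\dd|\mu-\mu'|\leq Cp^3\beta^0(t)^{1-1/p}.
\]
With $p=\lceil N\rceil$, we get $\Phi_1(t)^{1+1/(p-1)}\lesssim\beta^0(t)$. Since $\Phi_1(t)^{1/(p-1)}\geq e^{-t/(p-1)}\geq e^{-1}$, the first assertion follows.

\medskip
2) If $\lambda\geq4n$, then $b=1$ and $M(2)\leq e^2$. In this case $\Phi_2(t)\leq e^{1-t}\leq e\,\Phi_1(t)$, and the first assertion suffices. We now suppose that $\lambda<4n$ and proceed in three steps.

\textbf{Step 1}: choice of the model. Recall that $\Phi_2(t)^2=\inf_{0\leq x<\lambda\wedge2b}M(x)e^{-xt}$. If $\lambda>2b$ and $(\log M)'(2b)<t$, let $s=(\log M)'(2b)$; note that $b=1$ in this case. Otherwise let $s=t$. In both cases, the convexity of $\log M$ gives
\[
\Phi_2(t)^2\leq e^{-2b(t-s)}\inf_{0\leq x<\lambda}M(x)e^{-xs}.
\]
Put $\ell=1/(b\vee\lambda)$. By Lemma \ref{cheb} and $\lambda<4n$,
\begin{equation}\label{target}
\Phi_2(t)\lesssim e^{-b(t-s)}\Lambda(s)^{1/2},\qquad(t-s)/\ell\leq4nt .
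\end{equation}
Let $f$ be the function of Lemma \ref{cheb} for this $s$. We choose
\[
a=\frac{\ell\,\Lambda(s)^{1/2}}n,\qquad v=\frac1{\ell^2\Lambda(s)},\qquad U=\frac1{\ell^2}\int_0^\infty e^{-\lambda r}Y_{-r}\dd r,\qquad V=v\int_0^\infty f(r)Y_{t-r}\dd r .
\]
Then $U$ is a function of $Z_0^0$ and $V$ is a function of $Z_t^0$. Both are sums over the excursions. We denote by $(U_*,V_*)$ the contribution of one excursion and by $\mathbf n$ the intensity measure of the excursions.

\textbf{Step 2}: reduction to a single excursion. Consider an excursion of lifetime $L$ and of age $r$ at time $t$. If $r\leq-L$, then $V_*=0$. Otherwise $\E|V_*|\leq vL^2\Lambda(r)$, by \eqref{c} and because $|f|\leq\Lambda$ on $\R_+$. Since $b\geq1$, we have $(1+L)q(L)\leq CL^{-2}$. Relation \eqref{half} and Proposition \ref{sums} give
\[
\mathbf n(1\wedge|V_*|)\leq a\int_0^\infty q(L)\Big(L(1\wedge vL^2)+\int_0^\infty\big(1\wedge vL^2\Lambda(r)\big)\dd r\Big)\dd L\leq Cna\sqrt v=C .
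\]
The same bound holds for $U_*$, because $e^{-\lambda r}\leq\Lambda(r)$ and $\ell^{-2}\leq v$.

Let $\varphi(x,y)=\E e^{i(xU+yV)}$, so that $|\varphi(x,y)|=\exp(-\mathbf n(1-\cos(xU_*+yV_*)))$. For $x,y\in[0,1]$, the bounds above give $|\varphi(x,0)\varphi(0,y)|\geq c$. The addition formula for the cosine gives
\[
|\varphi(x,y)\varphi(x,-y)|^{1/2}=|\varphi(x,0)\varphi(0,y)|\exp\big(\mathbf n\big((1-\cos xU_*)(1-\cos yV_*)\big)\big).
\]
On the other hand, $|\varphi(x,\pm y)|\leq|\varphi(x,0)\varphi(0,y)|+2\beta^0(t)$. It follows that
\[
\beta^0(t)\geq c\,\mathbf n\big((1-\cos xU_*)(1-\cos yV_*)\big).
\]
Integrating over $(x,y)\in[0,1]^2$, we obtain, with $c_2=e^{-4}/9$,
\begin{equation}\label{single}
\beta^0(t)\geq c\,\mathbf n(U_*\geq c_2,\ V_*\geq c_2).
\end{equation}

\textbf{Step 3}: excursions that are visible at both times. Consider the excursions with
\[
\sigma\in[-3\ell-\lambda^{-1},-3\ell],\qquad L\in[t-s+2\ell,\ t-s+3\ell].
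\]
They end before time $t-s$, so $f(t-r)>0$ at every time $r$ of their life. Their first $\ell$ units of time lie in $[-4/\lambda,0]$ and their last $\ell$ units lie in $[t-s-3/\lambda,t-s]$. Hence
\[
U_*\geq\frac{e^{-4}}{\ell^2}\int_0^\ell|\xi_r|^2\dd r,\qquad V_*\geq\frac{e^{-3}}{\ell^2}\int_{L-\ell}^L|\xi_r|^2\dd r .
\]
Let $Q$ be either of these two integrals. By \eqref{c}, $\E Q\geq\frac23\ell^2$. Since $Q$ is a sum of four independent copies of a non-negative Gaussian quadratic form, $\E e^{-xQ}\leq(1+\frac x2\E Q)^{-2}$ for $x\geq0$. Taking $x=6/\E Q$, we get $\PP(Q\leq\frac16\E Q)\leq e/16<1/4$. So, with probability at least $1/2$, both $U_*$ and $V_*$ are at least $c_2$. By \eqref{q},
\[
\mathbf n(U_*\geq c_2,\ V_*\geq c_2)\geq\frac{a\ell}{2\lambda}\,\frac{e^{-b(t-s)-3}}{2(t-s+3\ell)^2}=\frac{e^{-b(t-s)}\Lambda(s)^{1/2}}{4e^3n\lambda\,(3+(t-s)/\ell)^2}.
\]
Together with \eqref{target} and \eqref{single}, this gives $\Phi_2(t)\lesssim\beta^0(t)$.
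\end{proof}

\begin{proof}[Proof of Lemma \ref{cheb}]
Choose $T$ with $\Lambda(T)<1$. On $\mathcal E$, the supremum norms over $[0,T]$ and over $\R_+$ coincide. Theorem \ref{alt} of the appendix provides $\mathcal T\in\mathcal E$ with $\|\mathcal T\|_\infty=1$, and points $0\leq t_1<\cdots<t_k$ with $\mathcal T(t_j)=(-1)^{k-j}$. The $j$-th element of the Lagrange basis of $\mathcal E$ at these points has simple zeros at the $t_i$, $i\neq j$, and no other zero. Its sign on $(t_k,\infty)$ is therefore $(-1)^{k-j}$. Interpolation gives $|f|\leq\|f\|_\infty\mathcal T$ on $[t_k,\infty)$ for all $f\in\mathcal E$. Thus $\Lambda=\mathcal T$ on $[t_k,\infty)$, and $\Lambda=1$ on $[0,t_k]$ by monotonicity.

We claim that $\log\Lambda$ is concave on $\R_+$. This is clear if $k=1$. If $k\geq2$, then $\mathcal T$ has $k-1$ zeros, all in $(t_1,t_k)$. For every real $x$, Rolle's theorem shows that the non-zero element $\mathcal T'-x\mathcal T$ of $\mathcal E$ vanishes between any two consecutive ones. So it vanishes at most once beyond the last one. Hence $\mathcal T'/\mathcal T$ is injective beyond the last zero of $\mathcal T$, and it is decreasing there since it starts from $+\infty$. As $\Lambda$ is non-increasing, the claim follows.

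Since $\Lambda(r)\geq e^{-\lambda r}$, all the slopes of the concave function $\log\Lambda$ lie in $[-\lambda,0]$. The first assertion therefore holds with $f=\mathcal T(\cdot+((t_k-s)\vee0))$.

For the second assertion, concavity provides $x\in[0,\lambda]$ such that $\Lambda(r)\leq\Lambda(s)e^{x(s-r)}$ for all $r\geq0$. In particular, $\Lambda(s)e^{xs}\geq1$. If $xs\leq1$, then $\Lambda(s)\geq e^{-1}$ and the assertion follows from $M(0)=1$. Otherwise, let $y=x-1/s\in(0,\lambda)$. We number the roots so that $\lambda_1=\lambda$, and we define $f\in\mathcal E$ by
\[
\hat f(z)=\frac1{\lambda+z}\prod_{j=2}^k\frac{\lambda_j-z}{\lambda_j+z}.
\]
Then $\|f\|_2^2=1/(2\lambda)$. Proposition \ref{sums} with $\eta=1/\lambda$ gives $|f|\leq k^2$ on $[1/\lambda,\infty)$, and hence $|f(r+1/\lambda)|\leq k^2\Lambda(r)$ for $r\geq0$. Using the Cauchy-Schwarz inequality on $[0,1/\lambda]$, we obtain
\[
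\frac{M(y)}{2\lambda}\leq\hat f(-y)\leq\frac e\lambda+ek^2\int_0^\infty e^{yr}\Lambda(r)\dd r\leq e\Big(\frac1\lambda+k^2s\Big)\Lambda(s)e^{xs}.
\]
Since $e^{xs}=e^{1+ys}$, this is the required inequality.
\end{proof}

We now translate Theorems \ref{upper} and \ref{lower} into statements about rates, constants and mixing times.

\section{Optimal constant and mixing time}
\subsection{Optimal rate and constant}
For fixed $b,\theta,m,\rho$, we put $\delta_*=b\wedge(\lambda/2)$ and
\[
\mathcal C(\delta)=\sup_{a>0,\ \kappa\in\R^n}\ \sup_{t\geq0}\ e^{\delta t}\beta(t).
\]
Whenever \eqref{source} holds with one rate $\delta$ for all $(a,\kappa)$, the supremum of the averaged prefactors $C_1(1+\pi(V))$ is at least $\mathcal C(\delta)$.

\begin{proposition}\label{constant}
Suppose that $b>0$ and that $\theta$ has real positive eigenvalues. If $\delta>\delta_*$, then $\mathcal C(\delta)=\infty$. If $0\leq\delta\leq(1-\eta)\delta_*$ with $\eta\in(0,1]$, then, for an absolute constant $C$,
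\[
(2n/\eta)^{-C}\sqrt{M(2\delta)}\leq\mathcal C(\delta)\leq(2n/\eta)^C\sqrt{M(2\delta)} .
\]
\end{proposition}

\begin{proof}
The first claim follows from Theorem \ref{lower}, since $\Phi_2(t)\geq e^{-\delta_*t}$. For the second, we use $(\log M)'(x)\leq2n/(\lambda-x)$. At the time $t=(\log M)'(2\delta)$, we have $\gamma t\leq2n/\eta$ and, by convexity, $\Phi_2(t)=\sqrt{M(2\delta)}e^{-\delta t}$. Theorem \ref{lower} gives the lower bound.

For the upper bound, let $\delta'=\delta+\eta\delta_*/(2n)$. Then $\lambda-2\delta'\geq\eta\lambda/2$, so that $M(2\delta')\leq e^2M(2\delta)$. As $\delta_*\geq\gamma/2$, Theorem \ref{upper} gives
\[
e^{\delta t}\beta(t)\leq e\sqrt{M(2\delta)}\,(1+n+\gamma t)^Ce^{-\eta\gamma t/(4n)},
\]
and we conclude by maximizing over $t$.
\end{proof}

\subsection{Mixing time}
For $\varepsilon\in(0,1)$, let $t_{\mathrm{mix}}(\varepsilon)=\inf\{t\geq0:\beta(t)\leq\varepsilon\}$. We put
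\[
t_*=2\sum_{j=1}^k\frac1{\re\lambda_j},\qquad w=\Big(\sum_{j=1}^k\frac1{(\re\lambda_j)^3}\Big)^{1/3},\qquad\mathsf L=\log\frac{2n}\varepsilon .
\]
If $\theta$ has $n$ distinct real eigenvalues, then $t_*=2\operatorname{tr}(\theta^{-1})$.

\begin{theorem}\label{time}
Let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Fix $b>0$, $m$, $\rho$ and $\theta$, where $\theta$ has real positive eigenvalues. Then
\[
t_*-C_\varepsilon w\leq\sup_{a>0,\ \kappa\in\R^n}t_{\mathrm{mix}}(\varepsilon)\leq t_*+C\big(w\,\mathsf L^{2/3}+\gamma^{-1}\mathsf L\big),
\]
where $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$.
\item As $n\to\infty$, the supremum of $t_{\mathrm{mix}}(\varepsilon)$ over all the $\AD$ models with $\gamma\geq1$, with real eigenvalues or not, is $2n+O(n^{1/3}\log^{2/3}n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We normalize $\gamma=1$, so that $t_*\leq2n$ and $w\leq n^{1/3}$. The upper bound does not require real eigenvalues. For $0\leq x\leq1/2$, we have $\log M(x)\leq xt_*+x^3w^3$. Theorem \ref{upper} with $\delta=x/2$ gives
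\[
\beta(t_*+s)\leq(1+3n+s)^C\exp\big(-\tfrac12(xs-x^3w^3)\big),\qquad s\geq0 .
\]
Take $x=\frac12\wedge(\mathsf L^{1/3}/w)$ and $s=A\mathsf L/x$ with $A\geq1$. Since $1/x\leq4n$, the logarithm of the right-hand side is at most $C(3\mathsf L+\log A)-\frac12(A-1)\mathsf L$. As $\mathsf L\geq\log2$, this is at most $-\mathsf L$ when $A$ is a large absolute constant, which proves the upper bound.

For the lower bound, let $h=Aw$, where $A$ will be chosen large. We may suppose that $h\leq t_*$. Let $\phi=h^{-1/2}\mathbf 1_{[t_*-h,t_*]}$, let $F$ be the orthogonal projection of $\phi$ onto $\mathcal E$ in $L^2(\R_+)$, and let $g=\phi-F$. The transform $\hat g$ vanishes at the $\lambda_j$, with their multiplicities. Hence
\[
\hat g=\mathcal B\,\hat g_1,\qquad\mathcal B(z)=\prod_{j=1}^k\frac{\lambda_j-z}{\lambda_j+z},
\]
for some $g_1\in L^2(\R_+)$ with $\|g_1\|_2=\|g\|_2$. The function whose transform is $e^{-zt_*}\hat g_1(z)$ is supported in $[t_*,\infty)$, so it is orthogonal to $\phi$. Since $\mathcal B(iy)=\exp(-2i\sum_j\arctan(y/\lambda_j))$, we have $|\mathcal B(iy)-e^{-iyt_*}|\leq2\wedge|wy|^3$. Also $|\hat\phi(iy)|^2\leq4/(hy^2)$. By Plancherel's theorem,
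\[
\|g\|_2^2=\langle g,\phi\rangle\leq\|g\|_2\Big(\frac1{2\pi}\int_\R(2\wedge|wy|^3)^2\frac4{hy^2}\dd y\Big)^{1/2}\leq\frac C{\sqrt A}\|g\|_2 .
\]
Thus $\|g\|_2^2\leq C/A$. At the time $t=t_*-h$, the correlation \eqref{corr} associated with $F\in\mathcal E\subset\mathcal E^+$ is therefore at least $1-C/A$, for $A$ large.

Now let $a\to\infty$ along the integers. By the additivity of CIR processes, the pair $(U,V)$ in \eqref{corr} is a normalized sum of $a$ independent and identically distributed pairs. So it converges in law to a Gaussian pair with the same correlation. The total variation distance between a Gaussian pair and the product of its marginals tends to $1$ as the correlation tends to $1$. By lower semicontinuity, there is $A=C_\varepsilon$ such that $\beta(t_*-Aw)>\varepsilon$ for some $a$ and $\kappa$. Since $\beta$ is non-increasing, the lower bound follows.

2) If $\gamma\geq1$, then $t_*\leq2n$ and $w\leq n^{1/3}$, and the upper bound just proved applies. Conversely, take $b=1$ and let $\theta$ be diagonal with distinct entries in $[1,1+1/n]$. Then $t_*\geq2n-2$, and we apply the lower bound of the first assertion.
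\end{proof}

\begin{remark}
The slow models in this proof satisfy Feller's condition. The matrices $\theta$ of the second assertion are symmetric and positive definite, so they fall within the assumptions of \cite{BDF}, and they can be taken arbitrarily close to $\mathbf I_n$. For $\theta=\mathbf I_n$ itself and $b=1$, we have $k=1$, and Theorem \ref{time} gives a worst-case mixing time of at most $C\log(2n/\varepsilon)$.
\end{remark}

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

We state here the published results used above. The first is the excursion decomposition of squared Bessel processes, see Pitman and Yor \cite[Sections 3 and 4]{PY} and, for the description by bridges, \cite{PY2}.

\begin{Theorem}\label{PY}
Let $a>0$. Consider a Poisson point process of intervals $[u,u']\subset\R_+$ with intensity $a\dd u\dd u'/(2(u'-u)^2)$. Attach to each interval the squared norm of an independent four-dimensional Brownian bridge from $0$ to $0$ over it, extended by zero. Then the sum $\tilde Y$ of these paths has the law of the solution of $\mathrm d\tilde Y_t=a\dd t+2\tilde Y_t^{1/2}\dd B^1_t$, $\tilde Y_0=0$.
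\end{Theorem}

For $b>0$, put $\phi(t)=(e^{bt}-1)/b$. The process $e^{-bt}\tilde Y_{\phi(t)}$ solves the first equation of \eqref{normal}. The substitution $u=\phi(\sigma)$, $u'=\phi(\sigma+L)$ turns the intensity into $a\,q(L)\dd\sigma\dd L$, and the rescaled bridges have covariance $c_L$. Moving the origin of time to $-\infty$ gives the stationary process. Other initial values are obtained from the additivity property of Shiga and Watanabe \cite{SW}: a sum of independent CIR processes with the same $b$ and the same diffusion parameter is again such a process, in which the parameters $a$ and the initial values add up.

The second result combines the bound on the number of zeros of an exponential sum with Chebyshev's alternation theorem, see \cite[Chapter 3]{BE}.

\begin{Theorem}\label{alt}
Suppose that $\lambda_1,\ldots,\lambda_k$ are real. A non-zero element of $\mathcal E$ has at most $k-1$ real zeros, counted with multiplicity. For every $T>0$, there are $\mathcal T\in\mathcal E$ and $0\leq t_1<\cdots<t_k\leq T$ such that $\max_{[0,T]}|\mathcal T|=1$ and $\mathcal T(t_j)=(-1)^{k-j}$.
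\end{Theorem}

We have also used the following standard facts.
\begin{enumerate}[label=(\roman*)]
\item (Paley-Zygmund) If $U\geq0$ and $0<\E U^2<\infty$, then $\PP(U\geq x\E U)\geq(1-x)^2(\E U)^2/\E U^2$ for $x\in[0,1]$.
\item (Equivalence of moments) An element $U$ of the second Wiener chaos satisfies $\|U\|_{L^4}\leq3\|U\|_{L^2}$.
\item (Burkholder-Davis-Gundy) A continuous martingale $\mathcal M$ started from zero satisfies $\|\mathcal M_t\|_{L^p}\leq Cp\,\|\langle\mathcal M\rangle_t\|_{L^{p/2}}^{1/2}$ for $p\geq2$.
\item (Auerbach) A finite-dimensional normed space has a basis of unit vectors in which the coordinates of every unit vector lie in $[-1,1]$.
\item For all $a,b>0$, the CIR semigroup is self-adjoint in $L^2$ of its gamma law. It is diagonalized by Laguerre polynomials, with simple eigenvalues $e^{-jbt}$, $j\geq0$.
\end{enumerate}

\end{document}
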